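\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\bo}{\bm{\omega}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\tmax}{\tau_{\max}}
\allowdisplaybreaks

\begin{document}

\title{Distributed Optimization with Agent-Owned Penalties in Multi-Cluster Networks: Matching the Best Link Weights up to a Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the cluster-based dual proximal gradient algorithm of Wang and Hu, every link inherits the penalty of its lower-numbered endpoint. We ask how much this rule loses against tuning all links separately. With $n$ agents, the loss in condition number can be of order $n$. We prove that it is bounded by a universal constant, on every graph, once links may be switched off and agents renumbered. More precisely, every weighted Laplacian is dominated by an agent-owned one whose largest eigenvalue is larger by at most a constant factor, and whose support is a forest plus a graph of bounded degree. Hence one penalty per agent at each of the two consensus levels matches the convergence bound of any link weights, for all cost functions at once. Dropping either freedom, or sharing a penalty between the levels, costs a power of $n$. The numbering also cannot be replaced by the symmetric Metropolis-type rule. If $\chi$ is the optimal condition number, that rule loses $O(\log\chi)$ on every graph and $\Omega(\log\chi/\log\log\chi)$ on some.
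\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

In a multi-cluster network, the agents of each cluster share a decision, and the clusters are tied together by an affine constraint. The cluster-based dual proximal gradient (CDPG) algorithm of Wang and Hu \cite{WH} solves such problems by running consensus at two levels, inside each cluster and over the whole network.

The link weights of CDPG have an unusual form. The agents are numbered, and each link is managed by its lower-numbered endpoint, which we call its \emph{owner}. An agent has a single penalty and applies it to every link it owns. In \cite{WH} this is an indexing convention. However, it leaves only $n$ parameters for up to $\binom n2$ links, and the convergence bound depends on the resulting weighted Laplacian. This raises the question studied here: \emph{can penalties owned by agents do as well as weights chosen link by link?}

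\subsection{Literature Review}

The condition number of a weighted Laplacian governs the communication cost of optimal gossip-based methods, both for consensus \cite{Sca} and for coupled and mixed affine constraints \cite{Yar,Yar2}. The best link weights can be found by semidefinite programming \cite{XB,BDX}, and their quality is related to vertex expansion \cite{OZ,KLT}. The usual agent-based alternative is the Metropolis rule, which can be far from optimal \cite{BDX}. To our knowledge, the only general guarantee for agent-based weights is the elementary one, a loss of the order of the maximum degree.

The closest technical work concerns spectral sparsification \cite{SS,BSS}. Using the solution of the Kadison--Singer problem \cite{MSS}, Chu, Cohen, Pachocki and Peng \cite{CCPP} showed that every graph is spectrally close to a union of $O(1)$ weighted forests. Thus each agent needs to own only $O(1)$ links. This does not answer our question, because the weights of those links can be very different. Rounding them down may destroy the spectral gap, and rounding them up may overload a neighbor of high degree.

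The contributions of this work are as follows.
\begin{itemize}
\item On every graph, a suitable subgraph and numbering make agent-owned penalties optimal up to a universal constant (Theorem \ref{th1}). The comparison is a matrix inequality, so it transfers to the CDPG bound for each individual instance (Corollary \ref{co1}).
\item Three modifications of CDPG are used: pruning links, renumbering agents, and separating the penalties of the two levels. Without any one of them, the loss can be polynomial (Theorem \ref{th2}).
\item For the rule that gives a link the smaller of its endpoints' penalties, we determine the worst-case loss up to a doubly logarithmic factor (Theorem \ref{th3}). This loss is unbounded, so the asymmetric rule of \cite{WH} is strictly more powerful.
\end{itemize}

Section \ref{s2} collects the tools, and Section \ref{s3} defines the design problem. Section \ref{s4} states the results. Section \ref{s5} works out three examples, and Section \ref{s6} concludes. The remaining proofs are in the Appendix.

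\section{Preliminaries}\label{s2}

\subsection{Notations}

A \emph{weighting} $w$ of a graph assigns a non-negative number to each edge. Its Laplacian is $\bL_w$, and its energy is
\[
\cE_w(f)=f^\top\bL_wf=\sum_{uv}w_{uv}(f_u-f_v)^2 .
\]
The \emph{load} of a vertex is the total weight of its edges. We write $\tmax$ and $\tau_2$ for the largest and second smallest eigenvalues, and put $\chi(w)=\tmax(\bL_w)/\tau_2(\bL_w)$. The pseudoinverse is $(\cdot)^+$, and $\|\mathbf u\|_{\mathbf X}^2=\mathbf u^\top\mathbf X\mathbf u$.

If the maximum load is $d$, then $d\le\tmax(\bL_w)\le2d$. For a vertex set $S$ with edge boundary $\partial S$,
\begin{equation}\label{cut}
\tau_2(\bL_w)\le w(\partial S)\left(1/|S|+1/|S^c|\right).
\end{equation}
Conversely, $\tau_2(\bL_w)\ge1/K$ if every $f$ admits a number $c$ with $\sum_u(f_u-c)^2\le K\cE_w(f)$.

\subsection{Electrical Networks}

We regard weights as conductances and use standard facts from \cite[Ch.~2]{LP}. The effective resistance $R$ is a metric, and $1/R(u,v)$ is the least energy of a potential with $f_u-f_v=1$. For $b\perp\mathbf1$, the number $b^\top\bL_w^+b$ is the least energy $\sum_ei_e^2/w_e$ of a flow $i$ with divergence $b$.

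Join every vertex to a new ground vertex $o$ with conductance $\nu>0$, and let $\Gamma=(\bL_w+\nu\mathbf I)^{-1}$. Column $u$ of $\Gamma$ is the potential of the unit current from $u$ to $o$. In this network,
\[
0\le\Gamma_{uv}\le\Gamma_{uu}=R(u,o),\quad R(u,v)=\Gamma_{uu}+\Gamma_{vv}-2\Gamma_{uv}.
\]

\subsection{Spectral Sparsification}

\begin{Lemma}[{\cite[Thm.~1.4]{KLS}}]\label{kls}
Let $\xi_e$ be independent real random variables with finite support, let $\mathbf u_e$ be vectors, and put $\sigma^2=\|\sum_e\mathrm{Var}[\xi_e](\mathbf u_e\mathbf u_e^\top)^2\|$. Some outcome satisfies $\|\sum_e(\xi_e-\mathbb E\xi_e)\mathbf u_e\mathbf u_e^\top\|\le4\sigma$.
\end{Lemma}

The next lemma is the theorem of \cite{CCPP} in the form that we need. Throughout, $p=1/640$.

\begin{Lemma}\label{sp}
Let $w\ne0$ be a weighting of a loopless multigraph, and let $\nu$ be the least positive eigenvalue of $\bL_w$. There are a weighting $\tilde w$, supported within the support of $w$, and a numbering $\prec$ of the vertices with the following properties, where $\Gamma=(\bL_{\tilde w}+\nu\mathbf I)^{-1}$.
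\begin{enumerate}
\item $\frac12\bL_w\preceq\bL_{\tilde w}\preceq\frac32\bL_w$.
\item If $e=uv$, $\tilde w_e>0$ and $u\prec v$, then $\tilde w_e(\Gamma_{uu}-\Gamma_{uv})\ge p$.
\item Each vertex owns at most $640$ edges with $\tilde w_e>0$.
\end{enumerate}
\end{Lemma}

A proof is included in Appendix \ref{psp}.

\section{Problem Formulation}\label{s3}

\subsection{Network Model}

The agents form a simple graph $G_0$ and are partitioned into clusters $V_1,\dots,V_N$ with communication graphs $G_1,\dots,G_N$. The problem of \cite{WH} is
\[
\min_{\mathbf x}\ \sum_{i=1}^N\sum_{j\in V_i}\big(f_{ij}(\mathbf x_i)+g_{ij}(\mathbf x_i)\big)\quad\text{s.t.}\quad\mathbf A\mathbf x\le\mathbf b .
\]

\begin{Assumption}\label{a1}
The graphs $G_0,\dots,G_N$ are undirected and connected. All $f_{ij}$ and $g_{ij}$ are proper, closed and convex, and each $f_{ij}$ is strongly convex.
\end{Assumption}

In \cite{WH}, the dual problem is put in the form
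\begin{equation}\label{dual}
\min_{\bl}\ \Phi(\bl)=P(\bl)+Q(\bl)\quad\text{s.t.}\quad\bZ\bl=\mathbf0 .
\end{equation}
The convex functions $P$ and $Q$ are separable over the agents, and block $(i,j)$ of $\nabla P$ is $h_{ij}$-Lipschitz. The matrix $\bZ$ has a block row for each link of $G_i$, $i\ge1$, which equates two copies of the multiplier of cluster $i$. It also has a block row for each link of $G_0$, which equates two copies of the coupling multiplier.

\begin{Assumption}\label{a2}
Problem (\ref{dual}) has a saddle point $(\bl^*,\bo^*)$.
\end{Assumption}

Let $\mathbf S$ be the diagonal matrix of step-sizes $c_{ij}$, and let $\bD$ be the diagonal matrix of link weights. The CDPG iteration is
\begin{align}
\bl^{t+1}&=\mathrm{prox}_Q^{\mathbf S}\big[\bl^t-\mathbf S\big(\nabla P(\bl^t)+\bZ^\top(\bo^t+\bD\bZ\bl^t)\big)\big],\nonumber\\
\bo^{t+1}&=\bo^t+\bD\bZ\bl^{t+1},\label{cdpg}
\end{align}
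where the proximal mapping uses the norm $\|\cdot\|_{\mathbf S^{-1}}$.

The iteration makes sense for any family $\mathbf w=(w^0,\dots,w^N)$ of weightings of $G_0,\dots,G_N$ with connected spanning supports. Links of weight zero are omitted from $\bZ$. Up to a permutation, $\mathsf L_{\mathbf w}=\bZ^\top\bD\bZ$ is block diagonal, with a zero block and the blocks $\bL_{w^i}\otimes\mathbf I$.

\subsection{The Weight Design Problem}

Let $G$ be a connected simple graph with $n\ge2$ vertices. Choose a set $F$ of \emph{active} edges, a numbering $\prec$, and penalties $\pi_u>0$. Inactive edges get weight zero. For $uv\in F$, we consider two rules:
\begin{align*}
\text{owner weighting:}\quad&w_{uv}=\pi_u\ \text{ if }u\prec v,\\
\text{minimum weighting:}\quad&w_{uv}=\min\{\pi_u,\pi_v\}.
\end{align*}
The first is the rule of \cite{WH}. The second contains the Metropolis weights, for which $\pi_u=1/\deg u$.

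Let $\chi^*(G)$, $\chi_{\rm own}(G)$ and $\chi_{\min}(G)$ be the infima of $\chi(w)$ over all weightings, owner weightings and minimum weightings, respectively. Numbering by increasing penalty shows that
\[
\chi^*(G)\le\chi_{\rm own}(G)\le\chi_{\min}(G).
\]

\begin{Remark}\label{r1}
In \cite{WH}, all links are active, the numbering is given, and an agent uses the same penalty at both levels. Equal penalties achieve $\chi\le n\chi^*(G)$. Indeed, the unweighted Laplacian $\bL$ satisfies $\tmax(\bL)\le n$ and $\bL_w\preceq\tmax(\bL_w)\bL$ for every $w$.
\end{Remark}

\section{Main Result}\label{s4}

\subsection{Agent-Owned Penalties}

\begin{Theorem}\label{th1}
There is a universal constant $C$ with the following property. For every weighting $w$ of a simple graph $G$, there is an owner weighting $w'$ of $G$ such that
\[
\bL_{w'}\succeq\bL_w,\qquad\tmax(\bL_{w'})\le C\,\tmax(\bL_w).
\]
Each vertex owns at most $C$ active edges. The active edges form the union of a forest and a graph of maximum degree at most $C$, and $w'$ is constant on the latter. In particular, $\chi_{\rm own}(G)\le C\chi^*(G)$ for every connected $G$.
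\end{Theorem}

The proof is given in Appendix \ref{p1}. Its basic step takes two links whose weights conflict and replaces one of them by a virtual link between their far endpoints. The virtual links are then sparsified. If a virtual link is deleted, the conflict disappears. If it survives, it is charged to an agent that receives only $O(1)$ such charges and can therefore afford a link of full weight. Sparsifying an auxiliary graph and returning to real edges is an idea of Spielman and Teng \cite{ST}. The point here is that a bounded number of rounds removes all conflicts, and that the outcome can be made compatible with a numbering.

\begin{Theorem}\label{th2}
Each of the following holds for infinitely many $n$.
\begin{enumerate}
\item There is an $n$-vertex graph on which every owner weighting with all edges active has $\chi=\Omega(n\chi^*)$.
\item There is a numbered $n$-vertex graph on which every owner weighting with that numbering has $\chi=\Omega(n\chi^*)$.
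\item There is a four-cluster network of $n$ agents in which, if each agent uses the same penalty at both levels, the ratio
\[
\max_i\tmax(\bL_{w^i})\big/\min_i\tau_2(\bL_{w^i})
\]
is $\Omega(n^{1/4})$ times its optimum over link weights. This holds even if each $G_i$ has its own active edges and numbering.
\end{enumerate}
\end{Theorem}

Section \ref{s5} proves this theorem. By Remark \ref{r1}, its first two parts are tight.

\subsection{Convergence Analysis}

Run (\ref{cdpg}) with $\bo^0=\mathbf0$ and $1/c_{ij}=h_{ij}+\tmax(\mathsf L_{\mathbf w})$, and let $\bar\bl$ be the average of $\bl^1,\dots,\bl^{T+1}$. Fix $\mathbf s=\bZ^\top\bo^*$. The range of $\bZ^\top$ does not depend on $\mathbf w$, so the same pair $(\bl^*,\mathbf s)$ serves for every $\mathbf w$. Put
\[
\Theta(\mathbf w)=\sum_{i,j}\big(h_{ij}+\tmax(\mathsf L_{\mathbf w})\big)\|\bl^*_{ij}-\bl_{ij}^0\|^2+\mathbf s^\top\mathsf L_{\mathbf w}^+\mathbf s .
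\]

\begin{Corollary}\label{co1}
Let Assumptions \ref{a1} and \ref{a2} hold. With arbitrary link weights $\mathbf w$,
\begin{equation}\label{rate}
|\Phi(\bar\bl)-\Phi(\bl^*)|\le\frac{3\Theta(\mathbf w)}{T+1},\quad
\|\bar\bl\|_{\mathsf L_{\mathbf w}}\le\frac{3\sqrt{\Theta(\mathbf w)}}{T+1}.
\end{equation}
For every $\mathbf w$ there is a family $\mathbf w'$ of owner weightings, independent of the costs and of $(\mathbf A,\mathbf b)$, such that CDPG run with $\mathbf w'$ satisfies (\ref{rate}) with $C\Theta(\mathbf w)$ in place of $\Theta(\mathbf w)$. Each agent then holds two penalties and $O(1)$ link multipliers.
\end{Corollary}

The bound (\ref{rate}) is a variant of \cite[Thm.~1]{WH}, and the new assertion is the second one. Both are proved in Appendix \ref{pc}.

\subsection{Comparison with Metropolis-Type Weights}

\begin{Theorem}\label{th3}
Every connected graph satisfies
\[
\chi_{\min}=O\big(\chi^*\log(2\chi^*)\big).
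\]
There is a sequence of graphs with $\chi^*\to\infty$ on which
\[
\chi_{\min}=\Omega\big(\chi^*\log\chi^*/\log\log\chi^*\big).
\]
\end{Theorem}

The two bounds are proved in Appendices \ref{pu} and \ref{pl}. The rules differ for the following reason. Under the minimum rule, an agent with a small penalty weakens all of its links. Under the owner rule, its lower-numbered neighbors can keep their links to it strong.

\subsection{Computational Complexity of the Design}

The designs are computed centrally, once for a given network. Apart from calls to Lemma \ref{sp}, they use only linear algebra and elementary graph operations.

Lemma \ref{sp} can be made constructive, with a smaller $p$, by the algorithm of Ezeunala and Jiang \cite{EJ}. In deterministic polynomial time, it finds signs with $\|\sum\pm\mathbf u_e\mathbf u_e^\top\|=O(\|\sum(\mathbf u_e\mathbf u_e^\top)^2\|^{1/2})$. Take the vectors of Appendix \ref{psp} and a small constant $\epsilon$. For $j$ decreasing to $0$, sign the vectors whose current squared norm lies in $(2^{-j-1}\epsilon,2^{-j}\epsilon]$, and double or delete their weights accordingly. The errors sum to $O(\sqrt\epsilon)$, and every survivor has squared norm above $\epsilon$. These are the two properties that Appendix \ref{psp} uses.

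Our results concern orders of growth. The value of $C$ given by the proof is far too large to guide practical tuning.

\section{Motivating Examples}\label{s5}

The following networks prove Theorem \ref{th2}. In each lower bound, we scale the weights so that the maximum load is $1$. The largest eigenvalue is then at least $1$.

\subsection{Links Must Be Pruned}

Join two cliques of size $k$ by a perfect matching. Weights $1/k$ in the cliques and $1/2$ on the matching give $\chi=2$.

Suppose that all edges are active. The load of the last vertex of a clique shows that the other penalties in that clique sum to at most $1$. Each of the two last vertices owns at most one matching edge. Hence the matching has total weight at most $4$, and (\ref{cut}) gives $\chi\ge k/8$.

\subsection{Agents Must Be Renumbered}

Take a double star, in which two hubs are joined by a bridge and have $k$ leaves each. Put weight $1$ on the bridge and $1/k$ elsewhere. The loads are at most $2$, and $\sum_u(f_u-f_h)^2=O(k)\cE_w(f)$ for either hub $h$. Thus $\chi^*=O(k)$.

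Now let a hub be numbered first. No edge of a tree can be pruned, so this hub owns $k+1$ edges of equal weight, including the bridge. By (\ref{cut}), $\chi\ge(k+1)^2/2$.

\subsection{The Two Levels Need Separate Penalties}

Let $V_1,V_2$ be cliques of size $k^2$. Let $V_3,V_4$ be double stars with hubs $a_1,a_2$ and $b_1,b_2$. Join $V_1$ to $V_2$ by $k$ vertex-disjoint paths. The five inner vertices of each path are leaves of $a_1,b_1,a_2,b_2,a_1$, in this order, and every leaf lies on exactly one path. Then $n=2k^2+5k+4$.

At both levels, use weights $1/k^2$ in the cliques, $1/k$ between hubs and leaves, and $1$ elsewhere. The loads are at most $3$, and each cluster has $\tau_2=\Omega(1/k)$. On $G_0$, let $c_1,c_2$ be the means of $f$ on the cliques, so that $\sum_{u\in V_i}(f_u-c_i)^2\le\cE_w(f)$ for $i=1,2$. Summing along the paths shows that $k(c_1-c_2)^2$ and the sum of $(f_u-c_1)^2$ over all leaves are $O(\cE_w(f))$. Hence $\sum_u(f_u-c_1)^2=O(k)\cE_w(f)$, and the optimal ratio is $O(k)$.

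Now suppose that the penalties are shared, and let $\nu=\min_i\tau_2(\bL_{w^i})>0$. Let $a$ be the hub that owns the bridge of $G_3$. By (\ref{cut}), $\nu k/2\le\pi_a\le1$. In $G_3$, the edge from $a$ to a leaf $z$ has weight at least $\pi_a\min\{\pi_z,1\}$. Therefore
\[
\sum_{z\text{ leaf of }a}\min\{\pi_z,1\}\le\frac2{\nu k}.
\]
The same holds for the hub $b$ that owns the bridge of $G_4$.

Each path has an edge between a leaf of $a$ and a leaf of $b$. In $G_0$, these $k$ edges have total weight at most $4/(\nu k)$. Together with the edges at the four hubs, they separate $V_1$ from $V_2$. Since $\nu k\le2$, (\ref{cut}) gives
\[
\nu\le\frac2{k^2}\Big(4+\frac4{\nu k}\Big)\le\frac{24}{\nu k^3}.
\]
The ratio is thus $\Omega(k^{3/2})$, which is a loss of $\Omega(n^{1/4})$.

\section{Conclusion}\label{s6}

After pruning and renumbering, one penalty per agent and level is as good as arbitrary link weights, up to a universal constant. The symmetric minimum rule loses an essentially logarithmic factor in the worst case. It remains open to find a moderate constant in Theorem \ref{th1}, to compute the design by local communication, and to close the doubly logarithmic gap in Theorem \ref{th3}.

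\appendix

\subsection{Proof of Lemma \ref{sp}}\label{psp}

Let $\mathbf N=\bL_w+\nu\mathbf I$. For each edge $e$ in the support of $w$, with incidence vector $\mathbf d_e$, put
\[
\mathbf u_e=\sqrt{w_e}\,\mathbf N^{-1/2}\mathbf d_e,\qquad q_e=\min\{1,256\|\mathbf u_e\|^2\}.
\]
Let $\xi_e$ equal $1/q_e$ with probability $q_e$, and $0$ otherwise. Then $\sum\mathbf u_e\mathbf u_e^\top\preceq\mathbf I$ and $\mathrm{Var}[\xi_e]\|\mathbf u_e\|^2\le1/256$, so $\sigma\le1/16$. Lemma \ref{kls} gives weights $\tilde w_e=\xi_ew_e$ with
\[
-\tfrac14\mathbf N\preceq\bL_{\tilde w}-\bL_w\preceq\tfrac14\mathbf N .
\]
Both Laplacians vanish on $\ker\bL_w$, and $\mathbf N\preceq2\bL_w$ on its orthogonal complement. This proves 1).

Since $\Gamma\succeq\frac45\mathbf N^{-1}$, a surviving edge has
\[
\tilde w_e\mathbf d_e^\top\Gamma\mathbf d_e\ge\tfrac45\|\mathbf u_e\|^2/q_e\ge2p .
\]
Number the vertices by non-increasing $\Gamma_{uu}$. If $e=uv$ and $u\prec v$, then $\Gamma_{uu}-\Gamma_{uv}\ge\frac12\mathbf d_e^\top\Gamma\mathbf d_e$, which proves 2). Finally, for each $u$,
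\[
\nu\Gamma_{uu}+\sum_{e=uv}\tilde w_e(\Gamma_{uu}-\Gamma_{uv})=1 .
\]
All terms are non-negative, so 3) follows from 2). \hfill$\square$

\subsection{Proof of Theorem \ref{th1}}\label{p1}

We may assume that the maximum load of $w$ is $1$. A \emph{state} consists of two disjoint sets $\cA,\cB$ of edges of $G$. The edges of $\cA$, called \emph{arcs}, are oriented acyclically and have weights $a_e>0$. The arcs entering any vertex must have total weight at most $1$. The energy of the state is
\[
\cQ(f)=\sum_{uv\in\cA}a_{uv}(f_u-f_v)^2+\sum_{uv\in\cB}(f_u-f_v)^2 .
\]

\begin{Lemma}\label{pair}
Take a state and a family of disjoint pairs of arcs. Suppose that the two tails in each pair are equal or are joined by an edge of $\cB$, and that no edge of $\cB$ serves two pairs. By reweighting arcs, deleting arcs and moving arcs to $\cB$, one can obtain a state with energy $\cQ'$ such that:
\begin{enumerate}
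\item only one member of each pair is still an arc;
\item each vertex is the head of at most $640$ moved arcs;
\item $\cQ'\ge\cQ/31$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Write a pair as $e=(x\to h)$ and $e'=(y\to h')$, with $\alpha=a_{e'}\le a_e$. If $h\ne h'$, create a virtual edge $hh'$ of weight $\alpha$. The virtual multigraph has loads at most $1$, by the condition on entering arcs.

Apply Lemma \ref{sp} to this multigraph, if it has any edges, and double the result. This gives virtual weights $\beta$ with $\bL_\alpha\preceq\bL_\beta\preceq3\bL_\alpha$. In particular, the loads of $\beta$ are at most $3$. Each vertex owns at most $640$ virtual edges with $\beta>0$. Put $\beta=0$ for pairs with $h=h'$.

Write $[uv]=(f_u-f_v)^2$. By the Cauchy--Schwarz inequality,
\begin{align*}
[yh']&\le3\big([yx]+[xh]+[hh']\big),\\
[hh']&\le3\big([yx]+[xh]+[yh']\big).
\end{align*}
Sum over the pairs and use $\sum\alpha[hh']\le\sum\beta[hh']$. This gives
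\[
\sum\alpha[yh']\le\sum\Big((3\alpha+9\beta)\big([yx]+[xh]\big)+9\beta[yh']\Big).
\]
Therefore $\cQ$ does not decrease if, in every pair, we give
\begin{itemize}
\item the arc $e$ the coefficient $a_e+3\alpha+9\beta\le4a_e+9\beta$;
\item the arc $e'$ the coefficient $9\beta$;
\item the edge $xy$, if $x\ne y$, the coefficient $1+3\alpha+9\beta\le31$.
\end{itemize}
The arcs entering any vertex now have total coefficient at most $4+27=31$.

If $\beta=0$, delete $e'$. If $\beta>0$, move to $\cB$ the arc whose head owns the virtual edge. Finally, divide all coefficients by $31$ and raise those on $\cB$ to $1$.
\end{proof}

\emph{1) Initial state:} Apply Lemma \ref{sp} to $w$. Let $\cA$ be the support of $\tilde w$, with each edge oriented away from its owner. Put $a=\frac23\tilde w$ and $\cB=\emptyset$. This is a state with $\cQ\ge\cE_w/3$ and out-degrees at most $640$. No arcs are ever created, so each vertex will be the tail of at most $640$ moved arcs in total.

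\emph{2) Reduction to a forest:} Pair up the arcs leaving each vertex, with at most one left over, and apply Lemma \ref{pair}. An out-degree $k$ becomes $\lceil k/2\rceil$. After ten such rounds, all out-degrees are at most $1$. The current set $\cB$, which we call $\cB_1$, has maximum degree at most $11\cdot640=7040$.

The arcs now form a spanning forest, possibly with isolated vertices. Each tree is directed toward its \emph{root}, the unique vertex of the tree with no outgoing arc. Removing arcs preserves this structure, and a root remains a root.

\emph{3) Giving each edge of $\cB$ a root:} By Vizing's theorem, $\cB_1$ is a union of $7041$ matchings. Process them one at a time. For each edge of the current matching with no root endpoint, pair the arcs leaving its two endpoints. Then apply Lemma \ref{pair}.

After this round, every edge of the matching has a root endpoint. So does every arc moved to $\cB$ in the round, because its tail has lost its only outgoing arc.

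In all, we have used $r=7051$ rounds. Every edge of $\cB$ now has a root endpoint, the maximum degree of $\cB$ is at most $d_0=640(r+1)$, and
\begin{equation}\label{Qlow}
\cQ\ge\cE_w/(3\cdot31^r).
\end{equation}

\emph{4) Numbering:} For each edge of $\cB$, choose a root endpoint as its \emph{source}, and call the other endpoint its \emph{target}. Any family of $m$ trees contains the sources of at most $d_0m$ edges. Hence some tree of the family contains the targets of at most $d_0$ of these edges. Starting from the family of all trees, repeatedly remove such a tree, and order the trees by time of removal.

Call an edge of $\cB$ \emph{backward} if its source lies in the same tree as its target, or in a later tree. By construction, each tree contains the targets of at most $d_0$ backward edges. Mark all roots. For each backward edge, also mark every vertex on the tree path from its target to the root. Each vertex then has at most $d_0$ marked children.

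Number the vertices tree by tree, with children before parents. Let $\pi_u=1$ if $u$ is marked. Otherwise, let $\pi_u$ be the weight of the arc leaving $u$. Let $w''$ be the resulting owner weighting with $F=\cA\cup\cB$.

\emph{5) Verification:} Each arc $e$ is owned by its tail, so $w''_e\ge a_e$. A backward edge has two marked endpoints. Any other edge of $\cB$ is owned by its source, which is marked. Hence $w''=1$ on $\cB$, and $\cE_{w''}\ge\cQ$.

The load of a vertex is at most $d_0$ from $\cB$, plus $1$ from its outgoing arc, plus $d_0$ from marked children, plus $1$ from unmarked children. The vertex owns at most $d_0+1$ active edges.

Put $w'=3\cdot31^rw''$. By (\ref{Qlow}), $\bL_{w'}\succeq\bL_w$. Since $\tmax(\bL_w)\ge1$, the theorem holds with $C=12(d_0+1)31^r$. \hfill$\square$

\subsection{Proof of Corollary \ref{co1}}\label{pc}

We use the one-step inequality established in the proof of \cite[Thm.~1]{WH}, whose derivation holds for any positive diagonal $\bD$. With $\mathbf M=\mathbf S^{-1}-\mathsf L_{\mathbf w}\succeq0$, it gives, for every $\bo$,
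\begin{align*}
2\big(\Phi(\bl^{t+1})&-\Phi(\bl^*)+\bo^\top\bZ\bl^{t+1}\big)\\
\le{}&\|\bl^*-\bl^t\|_{\mathbf M}^2-\|\bl^*-\bl^{t+1}\|_{\mathbf M}^2\\
&+\|\bo-\bo^t\|^2_{\bD^{-1}}-\|\bo-\bo^{t+1}\|^2_{\bD^{-1}} .
\end{align*}
Denote the two terms of $\Theta(\mathbf w)$ by $a^2$ and $\rho^2$, and put $x=(T+1)\|\bar\bl\|_{\mathsf L_{\mathbf w}}$. Sum over $t$, use the convexity of $\Phi$, and take $\bo=(T+1)\bD\bZ\bar\bl$. This yields the upper bound in
\[
-\rho x\le(T+1)\big(\Phi(\bar\bl)-\Phi(\bl^*)\big)\le(a^2-x^2)/2 .
\]
The lower bound holds because $-\mathbf s\in\partial\Phi(\bl^*)$, $\mathbf s\in\mathrm{range}\,\mathsf L_{\mathbf w}$ and $\mathsf L_{\mathbf w}\bl^*=\mathbf0$. Hence $x\le a+2\rho\le3\sqrt{\Theta(\mathbf w)}$, and (\ref{rate}) follows.

Now apply Theorem \ref{th1} to each $w^i$. Then $\mathsf L_{\mathbf w'}\succeq\mathsf L_{\mathbf w}$ and the kernels agree, so $\mathsf L_{\mathbf w'}^+\preceq\mathsf L_{\mathbf w}^+$. Also $\tmax(\mathsf L_{\mathbf w'})\le C\tmax(\mathsf L_{\mathbf w})$. Thus $\Theta(\mathbf w')\le C\Theta(\mathbf w)$, and (\ref{rate}) for $\mathbf w'$ gives the claim. \hfill$\square$

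\subsection{Proof of the Upper Bound in Theorem \ref{th3}}\label{pu}

Take a weighting $w$ with $\chi=\chi(w)<\infty$, and apply Lemma \ref{sp}, so that $\nu=\tau_2(\bL_w)$. Let $F$ be the support of $\tilde w$, and let $O$ be the set of vertices that own an edge of $F$. For $z\in O$, let $zv_z$ be a lightest edge that it owns, and put
\[
\pi_z=\tilde w_{zv_z},\qquad\delta_z=\Gamma_{zz}-\Gamma_{zv_z}.
\]
Then $\pi_z\delta_z\ge p$. Outside $O$, put $\pi_z=\max_e\tilde w_e$. The resulting minimum weighting $w'$ satisfies
\begin{equation}\label{wm}
w'_e\le\tilde w_e,\qquad\frac1{w'_e}\le\sum_{z\in e\cap O}\frac1{\pi_z}\qquad(e\in F).
\end{equation}
So $\tmax(\bL_{w'})\le\frac32\chi\nu$, and it remains to bound $\tau_2(\bL_{w'})$.

Below, $R$ and $c_e$ denote resistance and conductance in the grounded network of $\tilde w$. We have $\delta_z\le R(z,o)\le1/\nu$. Hence $\pi_z\ge p\nu$, and so $c_e\ge p\nu$ for every edge.

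\emph{1) Separated classes:} Fix $x\in O$, and put $U(y)=\Gamma_{yx}$ and $U(o)=0$. The set $Y=\{y:U(y)>U(x)-\delta_x/2\}$ contains $x$ but not $o$. Hence the currents leaving $Y$ are non-negative and sum to $1$.

Suppose that $z\in O$ satisfies $\delta_z\ge\delta_x$ and $R(x,z)<\delta_x/2$. Then $z\in Y$, since $U(x)-U(z)\le R(x,z)$. By the triangle inequality,
\begin{align*}
U(z)-U(v_z)&=\delta_z+\tfrac12\big(R(v_z,x)-R(z,x)-R(v_z,z)\big)\\
&\ge\delta_z-R(x,z)>\delta_z/2 .
\end{align*}
As $U(z)\le U(x)$, the edge $zv_z$ leaves $Y$, and it carries current greater than $p/2$. There are therefore fewer than $2/p$ such vertices $z$.

Greedy coloring in order of non-increasing $\delta$ now splits $O$ into at most $2/p$ classes. Distinct members of a class satisfy
\begin{equation}\label{sep}
R(z,z')\ge\tfrac12\min\{\delta_z,\delta_{z'}\}.
\end{equation}

\emph{2) A path inequality:} Let $x_0=o$, let $x_1,\dots,x_m$ be distinct members of one class, and put $r_k=R(x_{k-1},x_k)$. Fix $\theta>0$. By (\ref{sep}), the ground and the points with $\delta_{x_k}\ge\theta$ are pairwise at distance at least $\theta/2$. The triangle inequality gives
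\[
\#\{k:\delta_{x_k}\ge\theta\}\le\sum_k\min\{1,2r_k/\theta\}.
\]
Integrating against $d\theta/(2\sqrt\theta)$, we obtain
\begin{equation}\label{path}
\sum_k\sqrt{\delta_{x_k}}\le\sqrt8\sum_k\sqrt{r_k}.
\end{equation}

\emph{3) An embedding:} For a non-empty subset $S$ of a class, define $\Psi(x)=\Gamma_{SS}^{-1/2}\Gamma_{Sx}$ and $\Psi(o)=0$. Then $\|\Psi(x)-\Psi(y)\|^2=R(x,y)$ on $S\cup\{o\}$. For each edge $e=uv$ of the grounded network, put $\beta_e=\sqrt{c_e}\|\Psi(u)-\Psi(v)\|$. We claim that
\begin{equation}\label{beta}
\beta_e\le1,\qquad\sum_e\beta_e^2=|S|,\qquad\sum_e\beta_e\le K|S|,
\end{equation}
where $K=p^{-1/2}(3\chi)^{3/2}$.

The vector $\Psi(x)$ is column $x$ of $\mathbf O\Gamma^{1/2}$, where $\mathbf O=\Gamma_{SS}^{-1/2}(\Gamma^{1/2})_{S,\cdot}$ has orthonormal rows. Hence $\beta_e^2\le c_eR(u,v)\le1$ and $\sum\beta_e^2=\mathrm{tr}(\mathbf O\mathbf O^\top)=|S|$.

For the last claim, let $\Lambda=\tmax(\Gamma^{-1})\le3\chi\nu$. Then $\|\Psi(x)\|\le\sqrt\Lambda\sum_{z\in S}\Gamma_{zx}$. Each row of $\Gamma$ sums to $1/\nu$, and the conductances at any $x\ne o$ sum to at most $\Lambda$. Therefore
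\[
\sqrt{p\nu}\sum_e\beta_e\le\Lambda\sum_x\|\Psi(x)\|\le\Lambda^{3/2}|S|/\nu ,
\]
which proves (\ref{beta}).

\emph{4) Currents through a class:} Fix $b\perp\mathbf1$. The electrical flow of $\tilde w$ with divergence $b$ is acyclic. Decompose it into directed paths from sources to sinks, and extend each path backward to $o$. The resulting flow $i$ has energy
\[
W=\sum_e\alpha_e^2\le3\|b\|^2/\nu,\qquad\alpha_e=|i_e|/\sqrt{c_e}.
\]
Let $J_z$ be the total flow of the paths that visit $z$, and put $t_z=J_z\sqrt{\delta_z}$.

Fix a class. Let $S_t$ be the set of its members with $t_z>t$, and let $\beta_e(t)$ be defined from $S_t$, with $\beta_e(t)=0$ if $S_t$ is empty. On each path, apply (\ref{path}) to the points of $S_t$, and bound $\sum\sqrt{r_k}$ by the length of the image of the path under $\Psi$. Summing over the paths with their flow values gives
\[
\sum_{z\in S_t}t_z\le\sqrt8\sum_e\alpha_e\beta_e(t).
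\]

Let $\Sigma$ be the sum of $t_z^2$ over the class. The integral of the left side over $t>0$ is $\Sigma$, and $\int_0^\infty t|S_t|\,dt=\Sigma/2$. We split $\sum_e\alpha_e\int_0^\infty\beta_e(t)\,dt$ into three parts and use (\ref{beta}).
\begin{itemize}
\item The ranges $t\le\alpha_e$ contribute at most $W$.
\item The ranges $\alpha_e<t\le6K\alpha_e$ contribute at most $\sqrt{W\ln(6K)\,\Sigma/2}$, by the Cauchy--Schwarz inequality applied to $\alpha_e/\sqrt t$ and $\sqrt t\,\beta_e(t)$.
\item In the remaining ranges, $\alpha_e<t/(6K)$, so they contribute at most $\Sigma/12$.
\end{itemize}
Thus $\Sigma\le\sqrt8\,W+2\sqrt{W\Sigma\ln(6K)}+\Sigma/4$. It follows that $\Sigma\le(6+8\ln(6K))W$.

\emph{5) The spectral gap:} The flows entering and leaving $z$ are each at most $J_z$, so $\sum_{e\ni z}i_e^2\le2J_z^2$. The restriction of $i$ to $F$ has divergence $b$. By (\ref{wm}) and $\pi_z\delta_z\ge p$,
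\[
b^\top\bL_{w'}^+b\le\frac2p\sum_{z\in O}t_z^2\le\frac{12\,(6+8\ln(6K))}{p^2\nu}\|b\|^2 .
\]
Hence $\tau_2(\bL_{w'})=\Omega(\nu/\log(2\chi))$, as required. \hfill$\square$

\subsection{Proof of the Lower Bound in Theorem \ref{th3}}\label{pl}

Let $R_0=1$ and $R_{j+1}=R_j+\sqrt{R_j}/48$. By induction,
\[
1+j/100\le\sqrt{R_j}\le1+j/96 .
\]
We construct graphs $X_j$ with two terminals and the following properties.
\begin{itemize}
\item[(i)] Some weighting has load $1$ at the terminals, loads at most $3$ elsewhere, and resistance at most $1+8j$ between the terminals.
\item[(ii)] Every minimum weighting with loads at most $1$ has resistance at least $R_j$ between the terminals.
\end{itemize}
The construction is a recursive substitution, in the style of the diamond graphs of metric embedding theory.

\emph{1) Construction:} The graph $X_0$ is a single edge. Given $X=X_j$ and $R=R_j$, put
\[
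k=\lceil R^{1/4}\rceil,\quad q=2k+1,\quad\Delta=kq,\quad m=k(k+1).
\]
A \emph{lane} consists of a copy of $X$ from an entry vertex to a vertex $y$, an edge $yz$, and a copy of $X$ from $z$ to an exit vertex. A \emph{segment} consists of $\Delta$ disjoint lanes, $q$ further copies of $X$ called \emph{shunts}, and three vertices $h,h',h''$:
\begin{itemize}
\item $h$ is adjacent to $h'$ and to every $z$;
\item $h'$ is adjacent to the first terminal of every shunt;
\item $h''$ is adjacent to the second terminal of every shunt and to every exit.
\end{itemize}
To form $X_{j+1}$, chain $m$ segments by identifying exits with entries, lane by lane. Add one terminal adjacent to all the first entries, and another adjacent to all the last exits. The number $n_j$ of vertices of $X_j$ satisfies $\log n_j=O(j\log j)$.

\emph{2) Property (i):} Use the previous weighting in each copy of $X$. Give weight $1$ to the edges $yz$ and $hh'$, weight $1/q$ to the edges attaching shunts, and weight $1/\Delta$ to the other new edges. The load conditions hold.

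Send a unit flow as follows. In each lane, the first copy of $X$ carries $1/\Delta$. The second copies and the shunts carry $1/(\Delta+q)$ each. Thus a flow of $1/(k+1)$ leaves the lanes through $h$ and returns through $h''$.

Since $m(1/\Delta+1/(\Delta+q))=1$, the copies of $X$ have total energy at most $1+8j$. The new edges have energy
\[
2+m\Big(\frac1\Delta+\frac5{(k+1)^2}\Big)\le8 .
\]

\emph{3) Property (ii):} A minimum weighting restricts to one on each copy of $X$. So each copy has effective conductance at most $1/R$.

In one segment, assign potential $1$ to the entries. Assign $0$ to the exits, to $h''$, and to the second terminals of the shunts. Assign $v=k/q$ to all $y$ and $z$, to $h$ and $h'$, and to the first terminals of the shunts. Extend with least energy inside each copy. The energy is at most
\[
\big(\Delta(1-v)^2+(\Delta+q)v^2\big)/R=m/R .
\]
We show that this bound can be lowered by $1/(8R)$.

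\emph{Scenario 1: $\pi_h\le4/\Delta$.} The edge $hh'$ has resistance at least $\Delta/4$. Optimize the common potential of $h'$ and the first terminals of the shunts. Using $R\le k^4$ and $2k\le q\le3k$, this lowers the bound by at least
\[
v^2\Big(\frac qR-\frac1{R/q+\Delta/4}\Big)=\frac{k^3q}{R(4R+kq^2)}\ge\frac2{13R}.
\]

\emph{Scenario 2: $\pi_h>4/\Delta$.} The load of $h$ is at most $1$, so at least $3\Delta/4$ lanes have $w_{hz}<4/\Delta$. In each such lane, either $hz$ is inactive or $\pi_z<4/\Delta$.

If $hz$ is inactive, move $y$ and $z$ to potential $1/2$. This saves $1/(2q^2R)$. Otherwise, the edge $yz$ has resistance at least $\Delta/4$, and optimizing the potential of $y$ saves at least
\[
(1-v)^2\Big(\frac1R-\frac1{R+\Delta/4}\Big)\ge\frac{\Delta}{4R(4R+\Delta)}\ge\frac1{2q^2R}.
\]
The last step uses $R\le k^4$ and $q^3\ge8k^3+2q$. These changes affect disjoint sets of edges, so the total saving is at least $3k/(8qR)\ge1/(8R)$.

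Scale the potentials of the $m$ segments by $1/m$ and concatenate them. The effective conductance of $X_{j+1}$ is then at most $(m-1/8)/(mR)$. Since $m\le6\sqrt R$, the resistance is at least $R+R/(8m)\ge R_{j+1}$.

\emph{4) Condition numbers:} Attach $\ell=n_j^3$ leaves to each terminal of $X_j$. Extend the weighting in (i) by giving the new edges weight $1/\ell$. All weights in $X_j$ are at least $1/n_j$, so resistances within $X_j$ are at most $n_j^2$. For a terminal $s$, it follows that
\[
\sum_u(f_u-f_s)^2\le\ell(6+16j)\cE_w(f).
\]
Thus $\chi^*\le6\ell(6+16j)$. Applying (\ref{cut}) to a terminal and its leaves also gives $\chi^*\ge\ell/2$, so $\chi^*\to\infty$.

Now take a minimum weighting with maximum load $1$. By (ii), there is a potential of energy at most $1/R_j$ that equals $1$ on one set of leaves and $0$ on the other. Hence $\tau_2\le2/(\ell R_j)$, and
\[
\frac{\chi_{\min}}{\chi^*}\ge\frac{(1+j/100)^2}{12(6+16j)}=\Omega(j).
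\]
Finally, $\log\chi^*=O(j\log j)$ gives $j=\Omega(\log\chi^*/\log\log\chi^*)$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{WH} J.~Wang and G.~Hu, ``Distributed optimization with coupling constraints in multi-cluster networks based on dual proximal gradient method,'' arXiv:2203.00956, 2022.

\bibitem{Sca} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T. Lee, and L.~Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' in \emph{Proc. ICML}, 2017.

\bibitem{Yar} D.~Yarmoshik, A.~Rogozin, N.~Kiselev, D.~Dorin, A.~Gasnikov, and D.~Kovalev, ``Decentralized optimization with coupled constraints,'' arXiv:2407.02020, 2024.

\bibitem{Yar2} D.~Yarmoshik, N.~T. Nguyen, A.~Rogozin, and A.~Gasnikov, ``Decentralized optimization with mixed affine constraints,'' arXiv:2602.04479, 2026.

\bibitem{XB} L.~Xiao and S.~Boyd, ``Fast linear iterations for distributed averaging,'' \emph{Systems \& Control Letters}, vol.~53, no.~1, pp.~65--78, 2004.

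\bibitem{BDX} S.~Boyd, P.~Diaconis, and L.~Xiao, ``Fastest mixing Markov chain on a graph,'' \emph{SIAM Review}, vol.~46, no.~4, pp.~667--689, 2004.

\bibitem{OZ} S.~Olesker-Taylor and L.~Zanetti, ``Geometric bounds on the fastest mixing Markov chain,'' arXiv:2111.05816, 2021.

\bibitem{KLT} T.~C. Kwok, L.~C. Lau, and K.~C. Tung, ``Cheeger inequalities for vertex expansion and reweighted eigenvalues,'' arXiv:2203.06168, 2022.

\bibitem{SS} D.~A. Spielman and N.~Srivastava, ``Graph sparsification by effective resistances,'' \emph{SIAM Journal on Computing}, vol.~40, no.~6, pp.~1913--1926, 2011.

\bibitem{BSS} J.~Batson, D.~A. Spielman, and N.~Srivastava, ``Twice-Ramanujan sparsifiers,'' \emph{SIAM Journal on Computing}, vol.~41, no.~6, pp.~1704--1721, 2012.

\bibitem{MSS} A.~W. Marcus, D.~A. Spielman, and N.~Srivastava, ``Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem,'' \emph{Annals of Mathematics}, vol.~182, no.~1, pp.~327--350, 2015.

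\bibitem{CCPP} T.~Chu, M.~B. Cohen, J.~W. Pachocki, and R.~Peng, ``Constant arboricity spectral sparsifiers,'' arXiv:1808.05662, 2018.

\bibitem{LP} R.~Lyons and Y.~Peres, \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.

\bibitem{KLS} R.~Kyng, K.~Luh, and Z.~Song, ``Four deviations suffice for rank 1 matrices,'' arXiv:1901.06731, version of August 2020.

\bibitem{ST} D.~A. Spielman and S.-H. Teng, ``Nearly-linear time algorithms for graph partitioning, graph sparsification, and solving linear systems,'' arXiv:cs/0310051, 2003.

\bibitem{EJ} E.~Ezeunala and H.~Jiang, ``Kadison--Singer in deterministic polynomial time,'' arXiv:2609.17266, 2026.

\end{thebibliography}

\end{document}
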